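# Gradient Methods Find the Best Linear Model as if the Data Were Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares fitting when the inputs follow an arbitrary isotropic log-concave distribution on $\mathbb R^p$ and the labels follow no model. We prove that, after a small Gaussian dither, an algorithm that evaluates the gradient of the loss $T$ times can hardly distinguish $n$ such samples from Gaussian inputs with linear labels and independent Gaussian noise. The relative entropy between the two runs is at most $\Delta=\mathrm{poly}(T,\log np)\,(1+p/n)$ whenever $\Delta\le n$. Every guarantee that fails with probability much smaller than $e^{-\Delta}$ in the Gaussian model carries over with the same constants. The result has three main features. 1) The algorithm is only required to be measurable, so projected gradient descent with any nonconvex constraint is covered. 2) The sample size can be nearly as small as $\sqrt p$. 3) The dependence on $p/n$ is optimal, and log-concavity cannot be replaced by a subgaussian tail assumption.

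## I. Introduction

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. copies of a pair $(x,y)\in\mathbb R^p\times\mathbb R$, where $x$ has mean zero and identity covariance. Write $X$ for the data matrix and $\mathbf y$ for the label vector, and consider the loss
$$\mathcal L(\theta,\mu)=\tfrac12\|\mathbf y-X\theta-\mu\mathbf 1\|^2 .$$
Its population minimizer is the *best linear model* (BLM), given by $\theta^\star=\mathbb E[yx]$ and $\mu^\star=\mathbb E[y]$. Let $\sigma^2>0$ be the variance of the residual $y-\langle\theta^\star,x\rangle-\mu^\star$. When $n\ll p$ and $\theta^\star$ belongs to a structured set $\mathcal K$, a standard estimator is projected gradient descent (PGD):
$$\theta_{\tau+1}=\mathcal P_{\mathcal K}\big(\theta_\tau-\tfrac1n\nabla_\theta\mathcal L(\theta_\tau,\mu_\tau)\big),\qquad \mu_{\tau+1}=\mu_\tau-\tfrac1n\nabla_\mu\mathcal L(\theta_\tau,\mu_\tau).\tag{1}$$
Most precise results on (1) and its relatives concern the *Gaussian linear model*
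$$x\sim\mathcal N(0,I_p),\qquad y=\langle\theta^\star,x\rangle+\mu^\star+\sigma w,\qquad w\sim\mathcal N(0,1)\text{ independent of }x.\tag{2}$$

Sattar and Oymak [1] asked what survives when the inputs have exponential tails and nothing links $y$ to $x$. They concluded that the nonlinearity acts as independent noise. Their evidence is an error bound with the same shape as the Gaussian one. For subexponential inputs, this bound needs a convex constraint and a step size below $1/(n+p)$. It also involves a modified Gaussian width and loses a logarithm. Their experiments suggest more, since they succeed with hard thresholding and a step of order $1/n$.

We prove a version of their conclusion at the level of distributions. For dithered log-concave inputs and arbitrary labels, the law of the *entire run* of any gradient-based algorithm is comparable to its law under (2).

### A. Relation to Prior Work

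Treating a nonlinearity as noise goes back to Brillinger [2]. For single-index labels and Gaussian inputs, Plan and Vershynin [3] and Oymak and Soltanolkotabi [4] extended the idea to structured estimation. Thrampoulidis, Abbasi and Hassibi [5] showed that it is asymptotically exact for the convex generalized Lasso. The papers [1] and [6] remove the label model and allow subexponential inputs, and they obtain upper bounds with unspecified constants.

Universality theorems give exact comparisons for particular estimators. The results of [8], [9] assume independent entries. Dependent coordinates are treated in [10], [11], and recently in [12], [13] for convex empirical risk minimization. For iterative algorithms, [14]–[16] assume regular coordinatewise updates, and [17] admits non-separable updates that satisfy a structural condition. These works describe phase transitions or limits of regular statistics, mostly with $n$ proportional to $p$. They do not cover a general discontinuous map such as $\mathcal P_{\mathcal K}$. Bubeck and Ganguly [18] prove universality of the whole Gram matrix in total variation, but for independent entries and $n\gg p^3$.

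Our proof borrows three known tools: the Gaussian conditioning technique [19], [20], Stein kernels and their relation to scores [21], [22], and stochastic localization [23]. It also uses Klartag's bound on the Poincaré constant [24].

### B. Contributions

- **A transfer theorem.** Theorem III.1 compares the two runs for every algorithm that accesses the data through the loss and its gradient. Examples are PGD, iterative hard thresholding, approximate message passing for the linear model, and plug-and-play iterations with any denoiser.
- **PGD at Gaussian speed.** On dithered log-concave data, (1) converges at the Gaussian rate for every closed constraint set. The error is governed by the ordinary Gaussian width and the standard deviation $\sigma$ (Theorem III.2).
- **Universality without dither.** For Lipschitz algorithms with $p=O(n)$, the dither can be removed, and no separability is needed (Theorem III.3).

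### C. Paper Organization

Section II sets up the problem and Section III states the results. Section IV examines their tightness. Section V contains the main proofs, Section VI concludes, and the Appendix proves the supporting lemmas.

## II. Preliminaries and Problem Formulation

The letters $c,C$ stand for positive absolute constants, and $n,p\ge2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\odot$ the entrywise product. For a scalar random variable, $\|W\|_{\psi_1}=\sup_{m\ge1}\|W\|_{L_m}/m$. The Gaussian width of a set is $\omega(\mathcal C)=\mathbb E\sup_{v\in\mathcal C}\langle v,g\rangle$, where $g$ is standard Gaussian.

Put $d=p+1$ and define the standardized sample
$$z=(x,w)\in\mathbb R^d,\qquad w=\frac{y-\langle\theta^\star,x\rangle-\mu^\star}{\sigma}.$$
By the definition of the BLM, $z$ is isotropic, meaning that it has mean zero and identity covariance. Let $Z$ be the $n\times d$ matrix with rows $z_i$.

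**Definition II.1 (Datasets).** Let $\kappa\ge1$ and $0<\delta\le1/2$. A dataset is *$\kappa$-log-concave* if $x$ has a log-concave density and $\|w\|_{\psi_1}\le\kappa$. It is *$(\kappa,\delta)$-dithered* if
$$z=\sqrt{1-\delta^2}\,z^0+\delta g,$$
where $z^0$ is the standardized sample of a $\kappa$-log-concave dataset and $g$ is an independent standard Gaussian vector.

The coordinates of $x$ may be dependent, and the label may depend on $x$ in any measurable way. The next lemma shows that the dither can be added without knowing the BLM.

**Lemma II.2 (Dithering).** Let $(x,y)$ be $\kappa$-log-concave, let $s^2=\operatorname{Var}y$, and let $(g,g_0)$ be an independent standard Gaussian vector. Then $(\sqrt{1-\delta^2}\,x+\delta g,\ y+\delta s g_0)$ is $(C\kappa,\delta/2)$-dithered. Its BLM is $(\sqrt{1-\delta^2}\,\theta^\star,\mu^\star)$, and its residual variance is $\sigma^2+\delta^2(\|\theta^\star\|^2+s^2)$.

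**Definition II.3 (Gradient methods).** A *$T$-query gradient method* chooses $T$ points $(\theta,\mu)$ one after another and receives $\mathcal L$ and $\nabla\mathcal L$ at each. Every choice is an arbitrary measurable function of the earlier answers and of independent randomness. The *run* consists of this randomness, the queries and the answers.

We use the following published facts.

**(F1)** A log-concave law on $\mathbb R^p$ with covariance $A$ satisfies $\operatorname{Var}f\le C_P\mathbb E\|\nabla f\|^2$ with $C_P\le C\|A\|\log p$ [24]. Hence $\|f-\mathbb Ef\|_{L_m}\le Cm\sqrt{C_P}$ for $1$-Lipschitz $f$. Centered linear functionals of unit norm have $\psi_1$ norm at most $C\|A\|^{1/2}$.

**(F2)** The standard Gaussian law, and therefore every chi law, satisfies $\operatorname{Ent}(h)\le\frac12\int\|\nabla h\|^2/h$. If $\nu$ is $\epsilon^{-2}$-strongly log-concave, then the means of $\nu'$ and $\nu$ differ by at most $\epsilon\sqrt{2\,\mathrm{KL}(\nu'\|\nu)}$ [25].

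**(F3)** For matrices with at most $m$ rows and columns, each of the following holds with probability at least $1-2me^{-q}$ [26], [27].

- A Gaussian series satisfies $\|\sum_kg_kH_k\|^2\le2q\max(\|\sum H_kH_k^T\|,\|\sum H_k^TH_k\|)$.
- A sum $S$ of independent positive semidefinite matrices of norm at most $L$ satisfies $\|S\|\le2\|\mathbb ES\|+Lq$.
- A sum of $n$ independent centered matrices of norm at most $L$ has norm at most $CL\sqrt{nq}$.
- A symmetric martingale $\int\sum_kH_k\,dW_k$ with $\|\int\sum_kH_k^2\,du\|\le v$ stays below $\sqrt{2qv}$ in norm.

**Technical approach.** In model (2), each new query reveals a fresh Gaussian vector $Z^Tr$, where $r\in\mathbb R^n$ is the new direction of the residual. For general data, we bound the score of this vector relative to the Gaussian law. Integration by parts shows that the score is small unless the algorithm steers $r$ toward a few samples, or toward certain nonlinear features of the samples. Most of the proof shows that no adaptive choice of queries can do either.

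## III. Main Results

Given a dataset and a gradient method, let $\mathsf P$ be the law of the run. Let $\mathsf Q$ be its law in the Gaussian linear model (2) with the same $n,p,\theta^\star,\mu^\star,\sigma$.

**Theorem III.1 (Transfer).** There is an absolute constant $C$ with the following property. Consider a $(\kappa,\delta)$-dithered dataset and a $T$-query gradient method, and set
$$\Delta=\Big(\frac{\kappa T\log(np)}{\delta}\Big)^{C}\Big(1+\frac pn\Big).$$
If $\Delta\le n$, then $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\Delta$, and every event $\mathcal E$ satisfies
$$\mathsf P(\mathcal E)\le e^{\Delta}\,\mathsf Q(\mathcal E)+(np)^{-100}.\tag{3}$$

Gaussian guarantees commonly fail with probability $e^{-ct^2}$ at the price of adding $t$ to a Gaussian width. For such guarantees, the whole cost of leaving model (2) is to take $t$ of order $\sqrt\Delta$.

If $p\le n^{2-\varepsilon}$ and $\kappa$ is fixed, the theorem permits $T$ and $1/\delta$ to be small powers of $n$. The event $\mathcal E$ may also be the success of an algorithm, so impossibility results transfer as well. The theorem extends to affine images of dithered inputs, because gradient methods remain gradient methods under an affine change of variables.

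### A. Convergence of PGD

Let $\mathcal K$ be closed and contain $\theta^\star$. Let $\mathcal C$ be the intersection of the unit ball with the closed cone generated by $\mathcal K-\theta^\star$. Set $\varkappa=1$ if $\mathcal K$ is convex and $\varkappa=2$ otherwise, and put $h_\tau=(\theta_\tau-\theta^\star,\mu_\tau-\mu^\star)$.

**Theorem III.2 (Arbitrary constraints).** Under the assumptions of Theorem III.1, suppose that $\rho:=C(\omega(\mathcal C)+\sqrt\Delta)/\sqrt n<1$. Start (1) from a fixed point with $\theta_0\in\mathcal K$. With probability at least $1-2(np)^{-100}$, for all $\tau\le T$,
$$\|h_\tau\|\le\rho^\tau\|h_0\|+\frac{\varkappa\,\sigma}{1-\rho}\cdot\frac{\omega(\mathcal C)+6\sqrt\Delta}{\sqrt n}.$$

For comparison, the subexponential theorem of [1] needs convex $\mathcal K$ and about $(1+p/n)\log^3(n+p)$ iterations to halve the error. When $\Delta\ll\omega^2(\mathcal C)\ll n$, the statistical error above is $(\varkappa+o(1))\,\sigma\,\omega(\mathcal C)/\sqrt n$.

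### B. Removing the Dither

Write $\vartheta=(\theta,\mu)$ and consider iterations of the form
$$\vartheta_{t+1}=\Phi_t\big(\vartheta_0,\dots,\vartheta_t,\tfrac1n\nabla\mathcal L(\vartheta_0),\dots,\tfrac1n\nabla\mathcal L(\vartheta_t)\big).$$

**Theorem III.3 (Lipschitz methods).** Suppose that each $\Phi_t$ is $L$-Lipschitz, and that $\|\Phi_t(0)\|$, $\|\vartheta_0\|$, $\|(\theta^\star,\mu^\star)\|$, $\sigma$, $\kappa$ and $p/n$ are all at most $L$. Let $F$ be a $1$-Lipschitz function of $(\vartheta_0,\dots,\vartheta_T)$. For $n\ge n_0(L,T)$ there is a number $m$ such that
$$\mathbb P(|F-m|>n^{-c})\le n^{-50}$$
for *every* $\kappa$-log-concave dataset with parameters $(\theta^\star,\mu^\star,\sigma)$, including (2).

Thus a formula for the error in the Gaussian model holds for all these datasets, even when the labels are noiseless or binary.

## IV. Tightness

The first proposition shows that the factor $p/n$ and a polynomial dependence on $T$ are necessary, even for linear labels.

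**Proposition IV.1.** Let $z^0$ have i.i.d. standardized exponential input coordinates and an independent Gaussian last coordinate. For $\delta\le1/2$ and $2\le T\le p$, some $T$-query method on the dithered dataset has $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge c(T+p/n)$.

*Proof.* By Cauchy–Schwarz and the comparison of Hellinger distance with relative entropy,
$$(\mathbb E_Pf-\mathbb E_Qf)^2\le2(\mathbb E_Pf^2+\mathbb E_Qf^2)\,\mathrm{KL}(P\|Q).$$
The queries $(0,0)$ and $(0,1)$ reveal $X^T\mathbf 1/\sqrt n$. Its $p$ independent coordinates have third moment at least $c/\sqrt n$ and bounded sixth moment. Taking $f(u)=u^3$ gives relative entropy at least $c/n$ per coordinate.

The queries $(0,0)$ and $(e_j,0)$, $j<T$, reveal the independent variables $(\|Xe_j\|^2-n)/\sqrt n$. These have bounded fourth moments and variance $2+6(1-\delta^2)^2$, against variance $2$ under $\mathsf Q$. Taking $f(u)=u^2$ gives at least $c$ for each. The better of the two methods proves the claim. ∎

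The second proposition shows that tail assumptions alone are not enough. In particular, the exact comparison is false for the full class of inputs in [1].

**Proposition IV.2.** Inequality (3) fails with $T=1$ and $p=n\to\infty$ if log-concavity is replaced by subgaussianity.

*Proof.* Let $z^0=\lambda(g,\chi)$, where $g$ is standard Gaussian, $\chi$ is a fair sign, and $\lambda^2$ is uniform on $\{1/2,3/2\}$, all independent. Dither it and take $y=w$. Given the labels and the $\lambda_i$, the vector $X^T\mathbf y$ is a spherical Gaussian. The law of large numbers gives
$$\frac{\|X^T\mathbf y\|^2}{np}\longrightarrow1+\frac{(1-\delta^2)^2}4>1.1 .$$
Under $\mathsf Q$, this ratio exceeds $1.1$ with probability at most $2e^{-cn}$. The gradient at the origin reveals the ratio. ∎

Some smoothing is also necessary in Theorem III.1. Labels in $\{\pm1\}$ give $\mathcal L(0,0)=n/2$, an event of $\mathsf Q$-probability zero.

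## V. Proofs of Main Theorems

Let $q=\lceil C_0T\log(np)\rceil$ with a large absolute constant $C_0$, and let $D=\sqrt{1+p/n}$. The symbol $\Gamma$ denotes a power $(\kappa q/\delta)^C$ whose absolute exponent may increase from line to line. By choosing the exponent in Theorem III.1 last, we may assume $\Gamma D\le\sqrt n$ for each of the finitely many powers that occur.

Call an event *likely* if its probability is at least $1-(np)^Ce^{-q}$. Call a random variable *tame* if its $L_q$ norm is at most $(np)^C$. These two exponents will not depend on $C_0$. By Hölder's inequality, a tame variable $W$ satisfies
$$\mathbb E|W|1_{\mathcal E}\le(np)^C\big(\mathbb P(\mathcal E)+e^{-q}\big).\tag{4}$$

### A. Reformulating the Run

We may condition on the internal randomness of the method. A query $(\theta,\mu)$ can be answered from $Z^T\mathbf 1$ and $Z^TZa$, where $a=(\theta-\theta^\star,-\sigma)$. After Gram–Schmidt, we may therefore assume that the method receives $Z^T\mathbf 1$ and asks for $Z^TZa_t$ at adaptively chosen orthonormal vectors $a_1,\dots,a_T$. Redundant queries are replaced by new directions. We may also assume $T\le d$, since $d$ such queries reveal $Z^TZ$.

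Let $\Pi_t$ project onto the span of $a_1,\dots,a_t$, with $\Pi_0=0$. Put $r_0=\mathbf 1/\sqrt n$, let $P_t$ project onto the span of $r_0,\dots,r_t$, and define
$$\ell_t=\|P_{t-1}^\perp Za_t\|,\qquad r_t=P_{t-1}^\perp Za_t/\ell_t,\qquad \xi_t=\Pi_t^\perp Z^Tr_t .$$
Then $Z^Tr_0=\xi_0$, and for $t\ge1$,
$$Z^Tr_t=\ell_ta_t+\xi_t,\qquad Z^TZa_t=\sum_{s\le t}\langle Z^Tr_s,a_t\rangle Z^Tr_s .$$
So the run is a function of the *visible data* $\xi_0,\ell_1,\xi_1,\dots,\ell_T,\xi_T$.

For the analysis we reveal more. Round $0$ reveals $\xi_0$, and round $t$ reveals $\ell_t$, $r_t$ and $\xi_t$, in this order. Let $\mathcal F_t$ be generated by rounds $0,\dots,t$. Under model (2), given everything revealed earlier, $\ell_t$ has the chi law with $n-t$ degrees of freedom and $\xi_t$ is standard Gaussian on the range of $\Pi_t^\perp$.

Next, split the dither into four independent parts. Put $\epsilon=\delta/2$ and $\beta=1-\epsilon^2$, and let
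$$z^{(k)}=\sqrt{1-\delta^2}\,z^0+\epsilon(g^1+\dots+g^k),\qquad b=z^{(3)} .$$
We call $(z^0,g^1,\dots,g^k)$ the *layers up to $k$*. Now
$$Z=B+\epsilon G,$$
where the rows $B_i$ are copies of $b$, with covariance $\beta I$, and $G$ is an independent standard Gaussian matrix. By *row variables* we mean the layers of all rows, together with any auxiliary independent randomness.

The revealed part of $G$ is
$$G_t=G-P_t^\perp G\Pi_t^\perp=\sum_{s=0}^tr_s\eta_s^T+\sum_{s=1}^t\zeta_sa_s^T,\qquad \eta_s=\Pi_s^\perp G^Tr_s,\quad\zeta_s=P_{s-1}^\perp Ga_s .$$
Given the row variables, each step measures $G$ along directions that are determined by, and orthogonal to, the earlier measurements. Hence $\zeta_s$ and $\eta_s$ are *fresh*: given the row variables and the past, they are standard Gaussian on the ranges of $P_{s-1}^\perp$ and $\Pi_s^\perp$. For the same reason, $G-G_t$ is centered given the row variables and $\mathcal F_t$.

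The following lemma permits integration by parts in one row, despite the arbitrary label, while an additional random sign is held fixed. It is proved in the Appendix.

**Lemma V.1 (Integration by parts).** Let $k\in\{1,2\}$. There are a random $d\times d$ matrix $N$ and a random variable $\bar v$, both functions of the layers up to $k+1$, such that for all matrices $H$ and all $m\ge1$,
$$\|N\|\le\Gamma,\qquad\|\mathbb EN\|\le\frac1{np},\qquad\mathbb E\langle N,H\rangle^2\le\Gamma\|H\|_F^2,\qquad\|\bar v\|_{L_m}\le\Gamma m .$$
Moreover, let $\chi$ be a sign generated from the layers up to $k$ and independent randomness. Suppose that, given those layers, it equals $1$ with probability in $[1/4,3/4]$. Then there is a vector $v$, a function of $\chi$ and the layers up to $k+1$, with $\|v\|\le\bar v$ and
$$\mathbb E[b\,f(b,\chi)]=\mathbb E[(\beta I+N)\nabla_bf+vf]\tag{5}$$
for all $f$ that are $C^1$ in $b$ with $f$ and $\nabla_bf$ of polynomial growth. If $\chi$ is independent of the layers, then $v$ does not depend on $\chi$.

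Let $(N_i,v_i)$ be given by the lemma for row $i$, with $k=1$ and an independent sign. Taking $f$ constant and $f$ linear gives
$$\mathbb Ev_i=0,\qquad\mathbb E[v_iB_i^T]=-\mathbb EN_i .\tag{6}$$
Define $n\times d$ matrices $U_t$ and $R_t$ by
$$U_t=B-\beta\epsilon^{-1}G_t,\qquad R_{t,i}=\epsilon^{-1}N_iG_{t,i}+v_i,$$
where the subscript $i$ denotes a row.

Write $\nabla_i$ for the gradient in $B_i$ *with $Z$ held fixed*. Holding $Z$ fixed freezes all queries, which is why the method needs no regularity. If $F$ is a smooth function of $B$ that depends on $Z$ only through rounds $0,\dots,t$, then
$$\mathbb E[U_{t,i}F]=\mathbb E[(\beta I+N_i)\nabla_iF+R_{t,i}F].\tag{7}$$
To see this, note that given the row variables, $Z$ has density $\varphi\propto\exp(-\|Z-B\|_F^2/2\epsilon^2)$, and $\nabla_i\varphi=\epsilon^{-2}(Z_i-B_i)\varphi$. Fix $Z$, apply (5) in row $i$ to $F\varphi$, and integrate over $Z$. Then condition on the row variables and $\mathcal F_t$, which replaces $G=(Z-B)/\epsilon$ by $G_t$. Rearranging gives (7).

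The core of the proof is the next estimate.

**Proposition V.2.** There is a number $K$ with $1\le K\le\Gamma D$ such that, for all $0\le t\le T$,
$$\mathbb E\big(\|R_t^Tr_t\|-K\big)_+^2\le(np)^{-200}.$$

### B. Proof of Theorem III.1

For each of the $2T+1$ visible variables, let $f$ be its conditional density given everything revealed earlier, relative to its conditional law under model (2). These densities are smooth and positive. We first identify their scores.

We have $\xi_t=\Pi_t^\perp B^Tr_t+\epsilon\eta_t$ with $\eta_t$ fresh. The score formula for a Gaussian convolution gives
$$\nabla\log f(\xi_t)=\xi_t-\epsilon^{-1}\mathbb E[\eta_t\mid\mathcal F_t]=\Pi_t^\perp\mathbb E[U_t^Tr_t\mid\mathcal F_t].$$
In the same way, the relative score of $\ell_tr_t=P_{t-1}^\perp Ba_t+\epsilon\zeta_t$ is $P_{t-1}^\perp\mathbb E[U_ta_t\mid\mathcal F_{t-1},\ell_t,r_t]$. The relative density of $\ell_t$ is the spherical average of that of $\ell_tr_t$, so
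$$(\log f)'(\ell_t)=\mathbb E[\langle a_t,U_t^Tr_t\rangle\mid\mathcal F_{t-1},\ell_t].$$
Identity (7), with $F$ independent of $B$, shows that $\mathbb E[U_t\mid\mathcal F_t]=\mathbb E[R_t\mid\mathcal F_t]$. Jensen's inequality and Proposition V.2 now give, for each $f$,
$$\mathbb E\big(\|\nabla\log f\|-K\big)_+^2\le(np)^{-200}.\tag{8}$$

Let $\mathsf Q'$ be the law obtained by dividing the true law of all rounds by the product of the $2T+1$ densities. Under $\mathsf Q'$, each visible variable has the conditional law that it has in model (2), and this law depends only on earlier visible data. So the run has law $\mathsf Q$ under $\mathsf Q'$. By data processing, (F2) and (8),
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\sum\mathbb E\log f\le\frac12\sum\mathbb E\|\nabla\log f\|^2\le CTK^2\le\Delta .$$

For (3), let $\phi$ rise linearly from $0$ to $1$ on $[\lambda,\lambda+1]$, where $\lambda>0$. Apply (F2) conditionally to $h=f\,\phi(\log f)^2$. Since $\int h\le1$, its entropy is at least $\int h\log h$. Also $\phi^2\log\phi^2\ge-1$. Averaging over the past gives
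$$\lambda\,\mathbb P(\log f>\lambda+1)-\mathbb P(\log f>\lambda)\le\tfrac92\,\mathbb E\big[\|\nabla\log f\|^21_{\{\log f>\lambda\}}\big].$$
By (8), the right side is at most $9K^2\,\mathbb P(\log f>\lambda)+9(np)^{-200}$. Thus, for $\lambda\ge30K^2$,
$$\mathbb P(\log f>\lambda+1)\le\tfrac13\mathbb P(\log f>\lambda)+(np)^{-200}.$$
Iterate $q$ times and take a union bound over the densities. Outside an event of probability $(np)^{-100}$,
$$\sum\log f\le(2T+1)(30K^2+q)\le\Delta .$$
On this event the true law has density at most $e^\Delta$ relative to $\mathsf Q'$. This proves (3). ∎

### C. Proof of Proposition V.2

Let $M_s$ be the matrix with rows $N_i\eta_s$. Let $\Psi_0$ have rows $v_i$, and for $s\ge1$ let $\Psi_s$ have rows $\zeta_{si}N_ia_s$. For every $\psi\in\mathbb R^n$,
$$R_t^T\psi=\epsilon^{-1}\sum_{s=0}^tM_s^T(r_s\odot\psi)+\epsilon^{-1}\sum_{s=1}^t\Psi_s^T\psi+\Psi_0^T\psi .\tag{9}$$
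We therefore need to bound $\|r_t\|_\infty$ and $\|\Psi_s^Tr_t\|$. Set
$$u_t=U_{t-1}a_t=Ba_t-\beta\epsilon^{-1}\sum_{s<t}\langle\eta_s,a_t\rangle r_s .$$
Since $P_{t-1}^\perp u_t=P_{t-1}^\perp Ba_t$, we have
$$\ell_tr_t=u_t-\sum_{s<t}\langle r_s,u_t\rangle r_s+\epsilon\zeta_t .\tag{10}$$
Four lemmas control this recursion. Their proofs are in the Appendix, and their indices range up to $T$.

**Lemma V.3 (Tails).** Suppose that $Y$ is integrable and
$$\mathbb E[Yf(Y)]=\mathbb E[\alpha f(Y)+\gamma f'(Y)]$$
for all smooth $f$ with $f$ and $f'$ bounded, where $\alpha$ and $\gamma$ are tame. Let $L\ge1$ and $\pi=\mathbb P(|\alpha|>L\text{ or }|\gamma|>L^2)$. Then
$$\mathbb P(|Y|>8qL)\le(np)^C(\pi+e^{-q}).$$

**Lemma V.4 (Basic estimates).** It is likely that, for all $s\ge0$ and $t\ge1$,
$$\ell_t\ge\frac{\sqrt n}\Gamma,\quad\|\zeta_t\|_\infty\le\Gamma,\quad\|M_s\|+\|u_t\|\le\Gamma D\sqrt n,\quad\|\Psi_s^Tr_0\|\le\Gamma,\quad\|\Psi_s^T\zeta_t\|\le\Gamma\sqrt n .$$
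The bound on $M_s$ also holds for the matrices of Lemma V.1 with $k=2$.

**Lemma V.5 (No alignment with nonlinear features).** It is likely that $\|\Psi_s^Tu_t\|\le\Gamma D\sqrt n$ for all $s\ge0$ and $t\ge1$.

**Lemma V.6 (No alignment with single samples).** Let $\lambda=\min(p^{-1/2},c/q^2)$. It is likely that $|u_{ti}|\le\Gamma$ for all $i$ and $t$ such that $\epsilon^{-2}\sum_{s<t}r_{si}^2\le\lambda$.

For the rest of this subsection, fix one $\Gamma$ for which these lemmas hold. Take it larger than $8q$, $2(T+1)/\epsilon$ and the deterministic bound on $(1+\|N_i\|)/\epsilon^2$. We may assume $\Gamma^{10}D\le\sqrt n$.

Let $\mathcal A_t$ be the event that the conclusions of Lemmas V.4–V.6 hold and that
$$\|r_k\|_\infty\le\Gamma^3/\sqrt n,\qquad\|\Psi_s^Tr_k\|\le\Gamma^3D\qquad(k\le t,\ s\le T).$$
Put $\pi_t=\mathbb P(\mathcal A_t^c)$. The event $\mathcal A_0$ is likely. On $\mathcal A_t$, identity (9) and the bound $\|r_s\odot r_k\|\le\|r_k\|_\infty$ give
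$$\|R_t^Tr_k\|\le2(T+1)\epsilon^{-1}\Gamma^4D\le\Gamma^5D\qquad(k\le t).\tag{11}$$

Fix $k\le t<T$ and let $Y=\langle r_k,u_{t+1}\rangle$. Apply coordinate $j$ of (7) with $F=r_{ki}a_{t+1,j}f(Y)$, and sum over $i$ and $j$. This gives the identity of Lemma V.3 with
$$\alpha=\langle a_{t+1},R_t^Tr_k\rangle,\qquad\gamma=\sum_ir_{ki}\,a_{t+1}^T(\beta I+N_i)\nabla_iY .$$
For fixed $Z$, the matrix $G_t$ is an orthogonal projection of $(Z-B)/\epsilon$. Hence $B\mapsto U_t$ is $\epsilon^{-2}$-Lipschitz in Frobenius norm, and $|\gamma|\le\Gamma$. Also $|\alpha|\le\|R_t\|_F$, which is tame. By (11) and Lemma V.3, outside an event of probability $(np)^C(\pi_t+e^{-q})$,
$$|\langle r_k,u_{t+1}\rangle|\le\Gamma^6D\qquad(k\le t).\tag{12}$$

On $\mathcal A_t$ we have $\epsilon^{-2}\sum_{k\le t}r_{ki}^2\le\Gamma^7/n\le\lambda$, so Lemma V.6 gives $\|u_{t+1}\|_\infty\le\Gamma$. Substituting these bounds and (12) into (10), we obtain
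$$\|r_{t+1}\|_\infty\le\frac\Gamma{\sqrt n}\Big(2\Gamma+\frac{T\Gamma^9D}{\sqrt n}\Big)\le\frac{\Gamma^3}{\sqrt n},$$
$$\|\Psi_s^Tr_{t+1}\|\le\frac\Gamma{\sqrt n}\big(2\Gamma D\sqrt n+T\Gamma^9D^2\big)\le\Gamma^3D .$$
So $\mathcal A_{t+1}$ holds, and $\pi_{t+1}\le(np)^C(\pi_t+e^{-q})$. It follows that $\pi_T\le(np)^{CT}e^{-q}$. For $C_0$ large, (11) and (4) prove the proposition with $K=\Gamma^5D$. ∎

### D. Proof of Theorem III.2

Let $\tilde X=[X\ \mathbf 1]$, and let $\mathbf w$ be the last column of $Z$. Let $\tilde{\mathcal C}$ be the intersection of the unit ball with $\operatorname{cone}(\mathcal C)\times\mathbb R$. The deterministic PGD recursion of [7], in the form used in [1], is
$$\|h_{\tau+1}\|\le\varkappa\|h_\tau\|\sup_{u,v\in\tilde{\mathcal C}}\big|u^T(I-\tfrac1n\tilde X^T\tilde X)v\big|+\frac{\varkappa\sigma}n\sup_{v\in\tilde{\mathcal C}}|v^T\tilde X^T\mathbf w| .$$
Work in model (2) and put $t=2\sqrt\Delta$. By the subgaussian part of [1, Theorem III.5], the first supremum is at most $C(\omega(\mathcal C)+t)/\sqrt n$ with probability at least $1-4e^{-t^2}$.

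Given $\mathbf w$, the vector $X^T\mathbf w/\|\mathbf w\|$ is standard Gaussian. By Gaussian concentration, with probability at least $1-5e^{-t^2/2}$ the second supremum is at most
$$(\sqrt n+t)(\omega(\mathcal C)+t)+t\sqrt n\le\sqrt n\,(\omega(\mathcal C)+3t).$$
Summing the recursion proves the claimed inequality outside an event of $\mathsf Q$-probability $9e^{-2\Delta}$. Its failure is an event of the run, so (3) completes the proof. ∎

### E. Proof of Theorem III.3

Regard $F$ as a function of $Z$. By (F1) and (F3), applied after truncating the rows, $\|Z\|\le\sqrt n\log^Cn$ with probability at least $1-n^{-100}$ for large $n$. Induction on the iteration shows that any two matrices of norm at most $2\sqrt n\log^Cn$ satisfy
$$|F(Z)-F(Z')|\le(\log n)^{C_1}\|Z-Z'\|/\sqrt n,\qquad C_1=C_1(L,T).$$
A Gaussian matrix violates this norm bound with probability at most $e^{-n}$. Gaussian concentration for a Lipschitz extension of $F$ therefore gives a number $m$ with
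$$\mathsf Q(|F-m|>n^{-1/4})\le\exp(-n^{1/3}).$$
Take $\delta=n^{-c_1}$, with $c_1$ so small that $\Delta\le n^{1/4}$ for large $n$. Apply (3) to $Z'=\sqrt{1-\delta^2}\,Z+\delta G'$, where $G'$ is an independent Gaussian matrix. Finally, $|F(Z)-F(Z')|\le\delta(\log n)^{C_1+C}$ on the events above. ∎

## VI. Conclusion

For dithered log-concave inputs, a gradient method sees little beyond the best linear model and the size of its residual. The shape of the input distribution and the structure of the labels together contribute at most $\mathrm{poly}(T,\log np)(1+p/n)$ to the relative entropy of the run. A sufficiently reliable analysis in the Gaussian linear model therefore applies to all such data.

We have not optimized the polynomial in $T$ and $1/\delta$. We also do not know whether the inputs need to be dithered when the labels are already noisy. Other losses need a different comparison model, because their gradients are not functions of the Gram matrix.

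## VII. Appendix

### A. Proof of Lemma II.2

Direct computation gives the new BLM and the new residual variance. Denote the new slope by $\tilde\theta$ and the new variance by $\tilde\sigma^2$. The new residual is
$$\sigma w+\delta^2\langle\theta^\star,x\rangle+\delta(sg_0-\langle\tilde\theta,g\rangle).$$
In a unit direction $(a,a_0)$, the Gaussian part of the new standardized sample has variance
$$\delta^2\big(\|a-a_0\tilde\theta/\tilde\sigma\|^2+a_0^2s^2/\tilde\sigma^2\big).$$
This is at least $\delta^2/4$, because $\|\tilde\theta\|\le s$ and $\tilde\sigma^2\le2s^2$. We can therefore split off an independent $\mathcal N(0,\delta^2I/4)$ summand.

In the remainder, the input is a sum of independent log-concave vectors, so it is log-concave. The last coordinate has $\psi_1$ norm at most $C\kappa$, since $\tilde\sigma\ge\max(\sigma,\delta s)$. ∎

### B. Proof of Lemma V.1

In this proof, write $z^{(k)}=(x,w)$, with covariance $\beta_kI$. Let $x'=x+\epsilon g$ be the input part of $z^{(k+1)}$. The density of $x$ is $e^{-V}$, where $V$ is smooth and convex with bounded Hessian.

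*An approximate Stein kernel.* Let $(\mathsf T_u)$ be the semigroup of the diffusion $dx=-\nabla V\,du+\sqrt2\,dW$. By convexity, two solutions driven by the same Brownian motion do not move apart. Hence $\mathsf T_u\mathrm{id}$ is $1$-Lipschitz. By (F1), its $L_2$ norm is at most $\sqrt p\,e^{-u/C_P}$.

Take $J=C\log^2(np)$. Let $S$ be the Jacobian of $\int_0^J\mathsf T_u\mathrm{id}\,du$, and let $e=\mathsf T_J\mathrm{id}$. Integration by parts against the generator gives
$$\mathbb E[xf(x)]=\mathbb E[S\nabla f+ef].\tag{13}$$
Here $\|S\|\le J$ and $\mathbb E\|e\|^2\le(np)^{-2}$. Since $\|e\|$ is $1$-Lipschitz, its $L_m$ norm is at most $\Gamma m$.

Define $N=\mathbb E[S-\beta_kI\mid x']$. Then $\|N\|\le\Gamma$. Linear test functions in (13) give $\mathbb EN=-\mathbb E[ex^T]$, whose norm is at most $1/(np)$.

*The second moment bound.* Put $\bar f(x')=\langle N,H\rangle$ and $f(x)=\mathbb E_g\bar f(x+\epsilon g)$. Then $\mathbb Ef^2\le\mathbb E\bar f^2$. Since $\nabla f=\epsilon^{-1}\mathbb E_g[g\bar f]$, also $\mathbb E\|\nabla f\|^2\le\epsilon^{-2}\mathbb E\bar f^2$. Apply coordinate $j$ of (13) to $(Hx)_jf$ and sum over $j$:
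$$\mathbb E\bar f^2=\mathbb E[\langle S-\beta_kI,H\rangle f]=\mathbb E\big[(x^THx-\beta_k\operatorname{tr}H)f-(Hx)^TS\nabla f-e^THx\,f\big].$$
By (F1), $\operatorname{Var}(x^THx)\le4C_P\|H\|_F^2$, and $\|Hx\|$ has $L_4$ norm at most $C\|H\|_F$. Hölder's inequality bounds the right side by $\Gamma\|H\|_F(\mathbb E\bar f^2)^{1/2}$, as required.

*Holding the label and the sign fixed.* Let $\bar S=(\beta_k+\epsilon^2)I+N$. Identity (13) and Gaussian integration by parts give
$$\mathbb E[x'f(x')]=\mathbb E\big[\bar S\nabla f+\mathbb E[e\mid x']f\big].$$
Let $\pi(w,\chi\mid x')$ denote the conditional density of $(w,\chi)$. Apply the last identity to $f(\cdot,w,\chi)\,\pi(w,\chi\mid\cdot)$, integrate over $w$, and sum over $\chi$. This yields
$$\mathbb E[x'f(x',w,\chi)]=\mathbb E[\bar S\nabla_{x'}f+v_xf],\qquad v_x=\mathbb E[e\mid x']+\bar S\,\nabla_{x'}\log\pi(w,\chi\mid x').$$
Since $g$ is independent of $(x,w,\chi)$,
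$$\nabla_{x'}\log\pi(w,\chi\mid x')=\epsilon^{-2}\big(\mathbb E[x\mid x',w,\chi]-\mathbb E[x\mid x']\big).$$

Given $x'$, the law of $x$ is $\epsilon^{-2}$-strongly log-concave. Further conditioning on $(w,\chi)$ multiplies its density by $\pi(w,\chi\mid x)/\pi(w,\chi\mid x')$. The numerator is at most $1/\epsilon$, because $w$ contains an independent $\mathcal N(0,\epsilon^2)$ summand. The denominator is at least $\pi(w\mid x')/4$. By (F2),
$$\|\nabla_{x'}\log\pi(w,\chi\mid x')\|^2\le\frac2{\epsilon^2}\log\frac4{\epsilon\,\pi(w\mid x')}.$$
This bound does not depend on how $\chi$ is generated. For $u\ge1$,
$$\mathbb P\big(\pi(w\mid x')\le e^{-u}\big)\le\mathbb P(|w|>C\kappa u)+2C\kappa ue^{-u}\le C'\kappa ue^{-u}.$$
Hence $\|v_x\|$ has an envelope with the required moments.

*The remaining terms.* Pad $N$ with a zero row and column. For the last coordinate of $v$, take
$$v_d=z_d^{(k+1)}-(\beta_k+\epsilon^2)\,g_d^{k+1}/\epsilon .$$
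Gaussian integration by parts in $g_d^{k+1}$ proves the identity in that coordinate. We now have (5) with $z^{(k+1)}$ in place of $b$ and $\beta_k+\epsilon^2$ in place of $\beta$. For $k=2$ this is the claim. For $k=1$, integrate by parts once more in the independent layer $g^3$. ∎

### C. Proof of Lemma V.3

Let $\lambda\ge7L$. Choose $f$ that rises from $0$ to $1$ on $[\lambda,\lambda+L]$ with $0\le f'\le2/L$. The identity and (4) give
$$6L\,\mathbb P(Y>\lambda+L)\le\mathbb E[(Y-L)f(Y)]\le2L\,\mathbb P(Y>\lambda)+(np)^C(\pi+e^{-q}).$$
Iterate $q$ times, starting from $\lambda=7L$. Then repeat the argument for $-Y$. ∎

### D. Proof of Lemma V.4

Freshness gives $\|\zeta_t\|_\infty\le\Gamma$. By Anderson's inequality, $\ell_t/\epsilon$ stochastically dominates a chi variable with $n-t$ degrees of freedom. This gives the bound on $\ell_t$.

It is likely that all rows of $B$ have norm at most $\Gamma\sqrt p$. Applying (F3) to the truncated rows gives $\|B\|\le\Gamma D\sqrt n$. Since $\|G_t\|\le2\|G\|$, the bound on $u_t$ follows.

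Given the row variables and the past, $M_s$ is a Gaussian series in $\eta_s$. Its two variance matrices are dominated by $\sum_iN_iN_i^T$ and by the Gram matrix $(\langle N_i,N_j\rangle)_{i,j}$. The first has norm at most $\Gamma n$. The second has the same norm as $\sum_i\operatorname{vec}(N_i)\operatorname{vec}(N_i)^T$. By Lemma V.1, these summands have norm at most $\Gamma p$, and their expectation has norm at most $\Gamma$. So (F3) bounds the sum by $\Gamma(n+p)$, and then bounds $\|M_s\|$ by $\Gamma D\sqrt n$.

Next, suppose that vectors $c_i$ are determined before $\zeta_t$ is drawn. Then it is likely that
$$\Big\|\sum_i\zeta_{ti}c_i\Big\|+\Big\|\sum_i\big(\zeta_{ti}^2-(P_{t-1}^\perp)_{ii}\big)c_i\Big\|\le Cq\Big(\sum_i\|c_i\|^2\Big)^{1/2}.\tag{14}$$
Indeed, the conditional second moments of the two terms are at most $\sum\|c_i\|^2$ and $2\sum\|c_i\|^2$. Gaussian hypercontractivity then gives (14).

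Inequality (14) bounds $\Psi_s^Tr_0$ for $s\ge1$ and $\Psi_0^T\zeta_t$. Applied to the later of the two indices, it also bounds $\Psi_s^T\zeta_t$ for $1\le s\ne t$. For $s=t$, it leaves the term
$$\sum_i(P_{t-1}^\perp)_{ii}N_ia_t .$$
This has norm at most $\|\sum_iN_i\|+t\Gamma$, which is at most $\Gamma\sqrt n$ by (F3).

Finally, $\Psi_0^Tr_0=n^{-1/2}\sum_iv_i$ is a normalized sum of independent centered vectors, by (6). The Marcinkiewicz–Zygmund inequality bounds its $L_q$ norm by $\Gamma$. ∎

### E. Proof of Lemma V.5

If $s\ge t$, then $u_t$ is determined before $\zeta_s$, and (14) gives the claim. Assume $s<t$. Write row $i$ of $\Psi_s$ as $\zeta_{si}c_i$, where $c_i=N_ia_s$ for $s\ge1$. For $s=0$, use the convention $\zeta_0=\mathbf 1$ and $c_i=v_i$.

*Reduction to signs.* Let $h\sim\mathcal N(0,I_d)$ be independent of everything else. With conditional probability at least $1/2$,
$$|\langle h,\Psi_s^Tu_t\rangle|\ge\tfrac12\|\Psi_s^Tu_t\|.$$
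It is therefore enough to bound this inner product.

Choose $\Gamma_0\le\Gamma$ with $\Gamma_0\ge1$ and $\|\langle h,c_i\rangle\|_{L_q}\le\Gamma_0/(2e^2)$. Let $\phi_i$ be $\langle h,c_i\rangle/\Gamma_0$ clipped to $[-1/2,1/2]$. It is likely that no clipping occurs. Using independent uniform variables, draw signs $\chi_i$ with conditional means $\phi_i$. By Hoeffding's inequality, it is likely that
$$\Big|\sum_i(\chi_i-\phi_i)\zeta_{si}u_{ti}\Big|\le\Gamma\|u_t\|\le\Gamma D\sqrt n .$$
It remains to bound
$$Y=\langle\psi,u_t\rangle,\qquad\psi=\chi\odot\zeta_s .$$

*A second integration by parts.* Fix $Z$ and $h$, which fixes $a_s$. Under the unconditioned law of the row variables, $\chi_i$ is then generated from the layers up to $2$ of row $i$. Lemma V.1 with $k=2$ gives a pair $(N_i',v_i')$.

The matrix $N_i'$ and the envelope of $v_i'$ do not depend on $(a_s,h)$. The explicit formula for $v_i'$ is measurable in $(a_s,h)$. The derivation of (7) therefore applies with $(N_i',v_i')$, for functions that may also depend on the signs. Let $R'_{t-1}$ and $M'_k$ be the corresponding matrices.

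Apply coordinate $j$ of that identity with $F=\psi_ia_{tj}f(Y)$, and sum over $i$ and $j$. We obtain the identity of Lemma V.3 with the tame variables
$$\alpha=a_t^T\Big[(R'_{t-1})^T\psi+\sum_i(\beta I+N_i')\nabla_i\psi_i\Big],\qquad\gamma=\sum_i\psi_i\,a_t^T(\beta I+N_i')\nabla_iY .$$
For fixed $Z$ and $s\ge1$, we have $\zeta_s=P_{s-1}^\perp(Z-B)a_s/\epsilon$. Hence
$$\nabla_i\psi_i=-\epsilon^{-1}\chi_i(P_{s-1}^\perp)_{ii}\,a_s .$$
This derivative vanishes for $s=0$. In both cases $\|\nabla_BY\|_F\le\epsilon^{-2}\|\psi\|+\epsilon^{-1}\|u_t\|$, so $|\gamma|\le\Gamma D^2n$ is likely.

*Bounding $\alpha$.* Expand $(R'_{t-1})^T\psi$ as in (9). There are three kinds of terms.

1. The terms $(M'_k)^T(r_k\odot\psi)$ have norm at most $\|M'_k\|\|\psi\|_\infty\le\Gamma D\sqrt n$.

2. The terms $\sum_i\chi_i\zeta_{si}\zeta_{ki}N_i'a_k$ with $k\ge1$ and $k\ne s$ are at most $\Gamma\sqrt n$, by (14) applied to the later index. For $k=s$, combine the term with the one involving $\nabla_i\psi_i$. Since $a_t\perp a_s$, their joint contribution to $\alpha$ is
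$$\epsilon^{-1}a_t^T\sum_i\chi_i\big(\zeta_{si}^2-(P_{s-1}^\perp)_{ii}\big)N_i'a_s .$$
This is at most $\Gamma\sqrt n$, again by (14).

3. The last term is $\sum_i\chi_i\zeta_{si}v_i'$. For $s\ge1$, the vectors $\chi_iv_i'$ are determined before $\zeta_s$, so (14) bounds it by $\Gamma\sqrt n$.

Only the third term with $s=0$ remains. Given $h$, the vectors $\chi_iv_i'$ are i.i.d. By (5) with $f=\chi$, their mean is
$$\mathbb E[\chi_iB_i\mid h]=\mathbb E[\phi_iB_i\mid h].$$
Without clipping, (6) bounds the norm of this mean by $\|h\|/(np)$.

By Markov's inequality, it is likely that the conditional $L_q$ norm of $\langle h,v_i\rangle/\Gamma_0$ given $h$ is at most $1/(2e)$. In that case clipping changes this variable by at most $e^{-q/2}$ in conditional $L_2$. Since $B_i$ has covariance at most $I$, clipping changes the mean by at most the same amount. So the mean has norm at most $\Gamma/n$ on a likely event. The Marcinkiewicz–Zygmund inequality now gives $\|\sum_i\chi_iv_i'\|\le\Gamma\sqrt n$.

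Thus $|\alpha|\le\Gamma D\sqrt n$ is likely, and Lemma V.3 finishes the proof. ∎

### F. Proof of Lemma V.6

We first treat a single log-concave vector.

**Claim.** Let $x\in\mathbb R^p$ be centered and log-concave with covariance $\beta I$. An observer adaptively chooses numbers $c_0,\dots,c_{t-1}$ with $\sum c_s^2\le\lambda$. After choosing $c_s$, the observer sees $c_sx+g_s$, where the $g_s$ are independent standard Gaussian vectors. The observer then selects $a$ with $\|a\|\le1$. With probability at least $1-e^{-2q}$,
$$\Big|\Big\langle a,\ x-\beta\sum_{s<t}c_sg_s\Big\rangle\Big|\le Cq^2 .$$

*Proof of the claim.* After $a$ is chosen, make one more observation so that $\sum_{s\le t}c_s^2=\lambda$. Put
$$\Theta=\sum_{s\le t}c_s(c_sx+g_s).$$
Given $x$, the sum $\sum_{s\le t}c_sg_s$ has law $\mathcal N(0,\lambda I)$, because its total conditional variance is deterministic. The posterior density of $x$ is proportional to its prior density times $\exp(\langle\Theta,x\rangle-\lambda\|x\|^2/2)$.

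This is stochastic localization at time $\lambda$ [23]. We may realize $\Theta$ as the endpoint of a process $\Theta_u$ whose posterior mean $m_u$ and covariance $A_u$ satisfy
$$d\Theta_u=m_u\,du+dW_u,\qquad dm_u=A_u\,dW_u,\qquad dA_u=\sum_jH_j\,dW_{u,j}-A_u^2\,du .$$
Here $H_j=\mathbb E_u[\bar x_j\bar x\bar x^T]$ and $\bar x=x-m_u$, and $\mathbb E_u$ is the posterior expectation.

For a unit vector $v$, let $H=\mathbb E_u[\langle v,\bar x\rangle\bar x\bar x^T]$. Then $v^T(\sum_jH_j^2)v=\|H\|_F^2$. While $\|A_u\|\le2$, Cauchy–Schwarz and (F1) for the log-concave posterior give
$$\|H\|_F^2=\mathbb E_u[\langle v,\bar x\rangle\,\bar x^TH\bar x]\le C\sqrt{\log p}\,\|H\|_F .$$
Stop the process when $\|A_u\|$ reaches $2$ and apply (F3). Outside an event of probability $e^{-3q}$,
$$\|A_u-\beta I\|\le Cq\sqrt\lambda\le\tfrac12\qquad(u\le\lambda),$$
so the stop does not occur.

Next,
$$m_\lambda-\beta\Theta=\int_0^\lambda(A_u-\beta I)\,dW_u-\beta\int_0^\lambda m_u\,du .$$
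Stop when the preceding covariance bound first fails, and apply the Burkholder–Davis–Gundy inequality to the first integral and to $m_u$. This bounds $\|m_\lambda-\beta\Theta\|$ by $Cq^2\lambda\sqrt p\le Cq^2$, outside a further event of probability $e^{-3q}$.

Given all observations, $a$ is fixed and the posterior is log-concave with covariance at most $2I$. So $|\langle a,x-m_\lambda\rangle|\le Cq$ outside an event of probability $e^{-3q}$. Finally,
$$\Theta-\sum_{s<t}c_sg_s=\lambda x+c_tg_t,$$
and both $\lambda\|x\|$ and $|\langle a,g_t\rangle|$ are at most $Cq$ with the same confidence. Adding these bounds proves the claim. ∎

*Isolating one row.* Fix $i$ and $t$. By freshness, the rounds can be generated from the enlarged answers
$$Ba_s+\epsilon\bar\zeta_s,\qquad B^Tr_s+\epsilon\bar\eta_s,$$
where the $\bar\zeta_s$ and $\bar\eta_s$ are independent standard Gaussian vectors. Projecting them by $P_{s-1}^\perp$ and $\Pi_s^\perp$ gives $\ell_sr_s$ and $\xi_s$. Since $a_t$ is orthogonal to the earlier queries,
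$$u_{ti}=\Big\langle a_t,\ B_i-\beta\sum_{s<t}c_s\bar\eta_s\Big\rangle,\qquad c_s=r_{si}/\epsilon .$$
It is likely that the last coordinate contributes at most $\Gamma$ to this inner product. It remains to bound the contribution of the first $p$ coordinates.

Define a modified experiment in which two kinds of scalars are replaced by independent uniform variables on $[-R,R]$: coordinate $i$ of each $Ba_s+\epsilon\bar\zeta_s$, and coordinate $d$ of each $B^Tr_s+\epsilon\bar\eta_s$. Choose $R=(np)^C$ so that, in the true experiment, it is likely that all these scalars lie in $[-R,R]$.

There are at most $2T+1$ such scalars, and each has conditional density at most $1/\epsilon$. On that likely event, the joint law of $B$ and the enlarged answers therefore has density at most
$$(2R/\epsilon)^{2T+1}\le e^q$$
relative to the modified experiment, provided $C_0$ is large.

In the modified experiment, condition on the other rows. Row $i$ is now seen only through the vectors $c_sx+g_s$, where $x$ and $g_s$ consist of the first $p$ coordinates of $B_i$ and $\bar\eta_s$. The vector $x$ is log-concave with covariance $\beta I$. Let the observer stop and output $a=0$ if the budget $\lambda$ would be exceeded.

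The claim bounds the remaining contribution by $Cq^2$, with failure probability $e^{-2q}$. In the true experiment this probability is at most $e^{-q}$ on the likely event above. A union bound over $i$ and $t$ completes the proof. ∎
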